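\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\xSp{\mathcal{X}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}

\title{The Resolution of Drift Estimates in Adaptive Sequential Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of strongly convex learning tasks is considered in which the minimizer moves by the same unknown distance $\rho$ at every step and at most $K$ samples are available from each task. Known estimates of $\rho$ carry a correction that does not decay with the number of tasks. It is shown that such a correction is unavoidable, and the minimax error is determined up to universal constants for all $K$, all numbers of tasks, and all dimensions $d\ge2$. With infinitely many tasks it has order $\min\{1/\sqrt K,\sqrt d/K\}$. The upper bound holds for all Lipschitz convex losses and involves no smoothness or condition number. It rests on a reduction of nonsmooth stochastic optimization to mean estimation whose own error is only of order $\sqrt d/K$. Ridge regression behaves differently: there, $\rho$ can be estimated consistently if and only if $K\ge 2d$.
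\end{abstract}

\section{Introduction}

Consider a learner that faces, at each time $n$, the task
\[
\min_{x\in\xSp}\left\{f_n(x)\triangleq\E_{z\sim p_n}[\ell(x,z)]\right\},
\]
where $\xSp\subset\R^d$ and the loss $\ell$ are known and $p_n$ is not. In the constant change model of Wilson and Veeravalli \cite{WV}, the only link between the tasks is that their minimizers satisfy
\begin{equation}\label{const}
\|x_n^*-x_{n-1}^*\|=\rho\qquad\forall n\ge2 .
\end{equation}
Their method estimates the drift $\rho$ and uses the estimate to select the number of samples $K_n$ for the next task. For their direct estimate $\hat\rho_n$ they show that eventually $\hat\rho_n+C_n+t_n\ge\rho$. The term $t_n$ can be taken to vanish, but $C_n$ does not. With $K$ samples per task it remains at least of order $K^{-1/2}$, although \eqref{const} offers infinitely many measurements of a single number.

We ask whether this correction belongs to the estimate or to the problem. How well can $\rho$ be learned from $n$ tasks with at most $K$ samples each?

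Suppose that the gradients are bounded by $G$ and that each $f_n$ is $m$-strongly convex, and set
\[
\beta\triangleq\frac{G}{m\sqrt K},\qquad \Delta(k)\triangleq\beta\min\left\{1,\sqrt{d/k}\right\}.
\]
Theorems~\ref{upper} and~\ref{lower} show that for $d\ge2$ the minimax error is $\Delta(\min\{K,\log n\})$ up to universal constants. Thus the order $K^{-1/2}$ can be improved exactly when both $K$ and $\log n$ are large compared with $d$. Even with infinitely many tasks, there are drifts a constant multiple of $\Delta(K)$ apart that produce identically distributed data. For the penalized quadratic loss used in \cite{WV}, Theorem~\ref{ridge} shows that this ambiguity disappears at exactly $2d$ samples per task.

There are two obstacles. First, a minimizer is not in general a function of finitely many prescribed expectations. Computing it by gradient descent takes a number of gradient estimates that grows with the condition number, which may be infinite here. We show that one mean estimate suffices to shrink the error by a constant factor for every convex loss (Lemma~\ref{epoch}). Second, a lower bound has to respect \eqref{const} exactly at every step, so it is not enough to confuse two average speeds. Theorem~\ref{ridge} shows that an estimate can exploit this equality.

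\subsection{Related Work}

The \emph{adaptive sequential optimization} framework of \cite{WV} was developed further in \cite{WVN} and \cite{WBV}. The closest result to ours is the bound in \cite{WBV} on the overshoot of the direct estimate. It requires Lipschitz gradients, and it contains a term of order $K^{-1/2}$ and terms proportional to the condition number. We know of no better bound and of no lower bound. Work on tracking, such as \cite{CDH} and \cite{MU}, controls the error of the iterates and does not estimate $\rho$.

Having few samples from each of many sources is the \emph{incidental parameter problem} \cite{NS}. For $n$ coins tossed $K$ times each, the distribution of the biases can be learned in Wasserstein distance at the rate $\max\{1/K,1/\sqrt{K\log n}\}$ over a wide range of $K$ \cite{TKV,VKVK}. Our rate has the same dependence on $K$ and $n$, and we use the same general pairing of polynomial approximation with moment matching, which goes back to \cite{LNS}. In those works the unknown parameter is a mean. For minimizers, the multilevel method of \cite{ACJJS} obtains bias $\delta$ with few samples on average, but it occasionally draws on the order of $G^2/(m\delta)^2$ samples. Under a cap on the sample size it does not improve on $K^{-1/2}$.

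Our tool for means, Lemma~\ref{mean}, is a classical transcription of \emph{quantum mean estimation} \cite{CHJ} by the polynomial method \cite{BBCMW}. It borrows amplitude estimation \cite{BHMT}, dyadic slicing \cite{Mon}, and Fourier readout \cite{Jor}. Quantum arguments are used to construct estimators of other functionals in \cite{Wang}.

Our reduction follows the pattern of \emph{variance reduced gradient methods} \cite{JZ,FGKS}, which need smoothness. In its place we use the nonnegativity of Bregman divergences, as in \cite{CLY}, and a regret bound (Lemma~\ref{online}) of the kind studied in online inverse linear optimization \cite{Gol,STBO}. We recall, but have not been able to check, a 2026 preprint of Sakaue that obtains regret $O(\sqrt d)$ for that problem from multiscale matrix weights. We therefore claim no priority for the multiscale potential in Appendix~\ref{appOnline}, and we prove the version that we need in full.

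\section{Adaptive Sequential Optimization With Bounded Sample Sizes}

We work under the following assumptions.
\begin{description}
\item[A.1] The set $\xSp$ is compact and convex. The loss $\ell(x,z)$ is convex in $x$ and has a jointly measurable choice of subgradient $\nabla\ell(x,z)$ with $\|\nabla\ell(x,z)\|\le G$ on $\xSp$.
\item[A.2] Each $f_n$ is finite and $m$-strongly convex on $\xSp$.
\item[A.3] The minimizers satisfy \eqref{const}.
\item[A.4] All samples are independent, and at most $K$ are drawn from each $p_n$.
\end{description}

\emph{Remarks:} The constants $m$ and $G$ are known. Convexity of the loss itself is not assumed in \cite{WV}, but it holds for both losses used there. We do not assume Lipschitz gradients. The selection rules of \cite{WV} satisfy A.4 for some $K$, because their estimates of $\rho$ are bounded. Any data dependent choice of $K_n\le K$ can be simulated from $K$ samples per task, so we may suppose that exactly $K$ are given. A bound on the average of the $K_n$ would define a different problem, since the whole budget could then be spent on two consecutive tasks.

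Call a sequence $\{p_n\}$ \emph{admissible} if A.2 and A.3 hold. For $n\ge2$, the minimax error is
\[
\mathcal R(n,K,d)\triangleq\sup_{\ell,\xSp}\ \inf_{\hat\rho_n}\ \sup_{\{p_i\}\text{ admissible}}\E|\hat\rho_n-\rho| ,
\]
where $(\ell,\xSp)$ satisfies A.1 and $\hat\rho_n$ uses the samples from the first $n$ tasks. Throughout, $C$ denotes a universal constant that may change from line to line.

\section{Estimating $\rho$}

Averaging over tasks removes variance, so we look for one step estimates with small bias. We construct them first for a mean, then for a minimizer, and finally for the distance between two minimizers.

\subsection{Signed Estimates}

Let $\xi_1,\xi_2,\ldots$ be independent draws from an unknown distribution $q$. We say that a random vector $Y$ whose law $Q_q$ depends on $q$ has \emph{degree $N$} if there is a signed kernel $S$, not depending on $q$, such that
\[
\E\,S(\xi_1,\ldots,\xi_N;\cdot)=Q_q\quad\forall q,\qquad\qquad \int|S|(\xi_1,\ldots,\xi_N;dy)\le5^N .
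\]
It may be impossible to generate $Y$ from $N$ draws. Nevertheless, for bounded $h$, the statistic $\int h\,dS$ is an unbiased estimate of $\E h(Y)$ of magnitude at most $5^N\sup|h|$. The next lemma lets us treat such vectors as if they could be generated.

\begin{lem}\label{compose}
The output of a randomized algorithm that uses at most $N$ draws has degree $N$. If $Y$ has degree $N$, and conditionally on $Y=y$ the vector $Y'$ has degree $N'$ with a kernel measurable in $y$, then $(Y,Y')$ and every measurable function of it have degree $N+N'$.
\end{lem}
\begin{proof}
For the first claim, take the conditional law of the output. For the second, take $S(\xi;dy)S'_y(\xi';dy')$ with disjoint groups of draws $\xi$ and $\xi'$. The total variation bounds multiply, and Fubini's theorem gives the expectation. Taking an image measure does not increase total variation.
\end{proof}

\begin{lem}\label{mean}
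Given an $\R^d$-valued function $g$, a number $\sigma>0$, and an integer $N\ge1$, there is a vector $Y$ of degree $N$ such that, with $\mu=\E g(\xi)$,
\[
\E\|g(\xi)-\mu\|^4\le\sigma^4\quad\Rightarrow\quad\E\|Y-\mu\|^2\le\frac{C\sigma^2d}{N^2}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{appMean}.
\end{proof}

\subsection{Estimating One Minimizer}

In this subsection we fix a task, omit its index, and write $\nabla f(x)=\E\nabla\ell(x,z)$. For a finitely supported distribution $\nu$ on $\xSp$ with mean $\bar x(\nu)$, define
\[
\Gamma(\nu)\triangleq\int\ip{\nabla f(x)}{x-x^*}d\nu(x).
\]
Strong convexity and Jensen's inequality give
\begin{equation}\label{sc}
\ip{\nabla f(x)}{x-x^*}\ge m\|x-x^*\|^2,\qquad\Gamma(\nu)\ge m\|\bar x(\nu)-x^*\|^2 .
\end{equation}
We start from the analysis of stochastic gradient descent (SGD) in \cite{LSB}.

\begin{lem}\label{sgd}
From $T$ samples we can compute $\nu$ with $\E\Gamma(\nu)\le4G^2/(m(T+1))$.
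\end{lem}
\begin{proof}
Run projected SGD with step sizes $2/(m(t+1))$. Set $d_t=\E\|x(t)-x^*\|^2$ and $\gamma_t=\E\ip{\nabla f(x(t))}{x(t)-x^*}$. Expanding the square gives
\[
\gamma_t\le\frac{m(t+1)}4(d_t-d_{t+1})+\frac{G^2}{m(t+1)}.
\]
Since $md_t/2\le\gamma_t/2$, it follows that $t\gamma_t/2\le\frac m4[t(t-1)d_t-t(t+1)d_{t+1}]+G^2/m$. Sum over $t=1,\ldots,T$ and let $\nu$ give $x(t)$ weight proportional to $t$.
\end{proof}

To improve $\nu$ we use the following regret bound. Its last two terms do not depend on the number of rounds.

\begin{lem}\label{online}
Given $\bar x,c\in\R^d$, $\lambda,H>0$, and $T\ge1$, there is a randomized rule that selects $x(t)\in\xSp$ from $g_1,\ldots,g_{t-1}$ and has the following property. Suppose that each $g_t$ is a function of $x(1),\ldots,x(t)$ and of randomness independent of the rule's own, and that $\|g_t\|\le H$. Then for every fixed $u\in\xSp$,
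\[
\E\sum_{t=1}^T\ip{g_t+c}{x(t)-u}\le\frac1{32}\,\E\sum_{t=1}^T\ip{g_t}{u-x(t)}_++\lambda\|u-\bar x\|^2+\frac{CH^2d}{\lambda}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{appOnline}.
\end{proof}

The next lemma is the main step of the upper bound.

\begin{lem}[Reduction to One Mean]\label{epoch}
Fix $\nu$ and set $a(z)=\int\nabla\ell(y,z)\,d\nu(y)$. From any $c\in\R^d$ and $T$ fresh samples, we can compute $\nu^+$ such that
\[
\E\Gamma(\nu^+)\le\frac18\Gamma(\nu)+\frac{\|c-\E a(z)\|^2}{m}+\frac{CG^2d}{mT^2}.
\]
\end{lem}
\begin{proof}
Run the rule of Lemma~\ref{online} with $\bar x=\bar x(\nu)$, $H=2G$, $\lambda=mT/32$, and
\[
g_t=\nabla\ell(x(t),z_t)-a(z_t).
\]
Let $\nu^+$ be the empirical distribution of $x(1),\ldots,x(T)$. The function
\[
D(x,z)=\ell(x,z)-\int\big[\ell(y,z)+\ip{\nabla\ell(y,z)}{x-y}\big]d\nu(y)
\]
is convex and nonnegative on $\xSp$, and $g_t$ is a subgradient of $D(\cdot,z_t)$ at $x(t)$. Therefore
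\[
\ip{g_t}{x^*-x(t)}\le D(x^*,z_t)-D(x(t),z_t)\le D(x^*,z_t),
\]
and so
\[
\E\ip{g_t}{x^*-x(t)}_+\le\E D(x^*,z)=f(x^*)-\int f\,d\nu+\Gamma(\nu)\le\Gamma(\nu).
\]
Next, set $e=c-\E a(z)$. The sample $z_t$ is independent of $x(t)$, so Young's inequality and \eqref{sc} give
\[
\E\ip{g_t+c}{x(t)-x^*}=\E\ip{\nabla f(x(t))+e}{x(t)-x^*}\ge\frac12\E\ip{\nabla f(x(t))}{x(t)-x^*}-\frac{\|e\|^2}{2m}.
\]
Insert both bounds in Lemma~\ref{online} with $u=x^*$ and divide by $T$ to obtain
\[
\frac12\E\Gamma(\nu^+)-\frac{\|e\|^2}{2m}\le\frac1{32}\Gamma(\nu)+\frac m{32}\|x^*-\bar x(\nu)\|^2+\frac{CG^2d}{mT^2}.
\]
The claim follows from \eqref{sc}.
\end{proof}

Now fix an integer $1\le N\le K/2$. Apply Lemma~\ref{sgd} to the first $\lceil K/2\rceil$ samples to obtain $\nu_0$, so that
\begin{equation}\label{pilot}
\E\|\bar x(\nu_0)-x^*\|^2\le\frac1m\E\Gamma(\nu_0)\le8\beta^2 .
\end{equation}
From the remaining samples form $N$ blocks of size $B=\lfloor K/(2N)\rfloor\ge K/(4N)$. Each block plays the role of one draw $\xi$.

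\begin{lem}\label{minimizer}
There is a random point $X\in\xSp$, of degree $N$ conditionally on $\nu_0$, such that $\E\|X-x^*\|^2\le C\beta^2d/N$.
\end{lem}
\begin{proof}
Let $J\ge0$ be the largest integer with $2(2^J-1)\le N$, so that $2^J>N/4$. For $j=0,\ldots,J-1$ we construct $\nu_{j+1}$ from $\nu_j$ as follows.

Let $g(\xi)$ be the average over the block $\xi$ of the function $a$ associated with $\nu_j$. In the expansion of $\E\|g-\E g\|^4$ at most $3B^2$ terms are nonzero, and each is at most $(2G/B)^4$. Lemma~\ref{mean} with $\sigma=3G/\sqrt B$ thus provides a vector $c$ of degree $2^j$ with $\E\|c-\E a(z)\|^2\le CG^2d/(B4^j)$. Apply Lemma~\ref{epoch} with this $c$ and with the $T=2^jB$ samples in $2^j$ further blocks. This gives
\[
\E\Gamma(\nu_{j+1})\le\frac18\E\Gamma(\nu_j)+\frac{CG^2d}{mB4^j}.
\]
Unwinding the recursion and using \eqref{pilot} yields
\[
\E\Gamma(\nu_J)\le\frac{CG^2d}{mB4^J}\le\frac{CG^2d}{mKN}.
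\]
Set $X=\bar x(\nu_J)$ and use \eqref{sc}. By Lemma~\ref{compose}, the degree is at most $2(2^J-1)\le N$.
\end{proof}

In particular, with $N=\lfloor K/2\rfloor$ and $S$ the kernel of $X$, the statistic $\int x\,dS$ estimates the minimizer itself with bias at most $CG\sqrt d/(mK)$.

\subsection{Estimating One Step Change}

For task $i$, let $\bar x_i$ be the SGD estimate in \eqref{pilot}, and let $X_i$ and $S_i$ be the point and the kernel from Lemma~\ref{minimizer}. The \emph{plain estimate} $\delta_i\triangleq\|\bar x_i-\bar x_{i-1}\|$, which is defined for all $K\ge1$, satisfies
\begin{equation}\label{plain}
\E(\delta_i-\rho)^2\le32\beta^2 .
\end{equation}
Let $\operatorname{clip}$ denote projection onto $[-N\beta,N\beta]$. We define the \emph{corrected estimate}
\[
\tilde\rho_i\triangleq\delta_i+\iint\operatorname{clip}\big(\|x-x'\|-\delta_i\big)\,S_i(dx)\,S_{i-1}(dx').
\]

\begin{lem}\label{onestep}
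It holds that $|\tilde\rho_i-\delta_i|\le e^{4N}\beta$ and $|\E\tilde\rho_i-\rho|\le C\beta\sqrt{d/N}$.
\end{lem}
\begin{proof}
The first claim follows from $N25^N\le50^N\le e^{4N}$. For the second, let $\Pi$ be the projection onto $[\delta_i-N\beta,\delta_i+N\beta]$. Conditionally on the two SGD runs, the kernels are independent, so $\E\tilde\rho_i=\E\,\Pi(\|X_i-X_{i-1}\|)$. Since $\Pi$ is nonexpansive,
\[
\big|\Pi(\|X_i-X_{i-1}\|)-\rho\big|\le\|X_i-x_i^*\|+\|X_{i-1}-x_{i-1}^*\|+\big(|\delta_i-\rho|-N\beta\big)_+ .
\]
Lemma~\ref{minimizer} controls the first two terms. By $(s-r)_+\le s^2/(4r)$ and \eqref{plain}, the last term has mean at most $8\beta/N$.
\end{proof}

\subsection{Combining One Step Estimates}

\begin{thm}\label{upper}
Under A.1--A.4, the following hold.
\begin{enumerate}
\item For all $n\ge2$, we have $\mathcal R(n,K,d)\le C\Delta(\min\{K,\log n\})$.
\item There are estimates $\hat\rho_n$ with the following property. If $t_n>0$ and $\sum_ne^{-ant_n^2}<\infty$ for all $a>0$, then almost surely $|\hat\rho_n-\rho|\le C\Delta(K)+t_n$ for all large $n$.
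\end{enumerate}
\end{thm}
\begin{proof}
Set $k=\min\{K,\log n\}$. If $k\le\max\{d,10\}$, then part 1 follows from \eqref{plain}. Otherwise take $N=\lfloor k/10\rfloor\ge k/20$ and $\hat\rho_n=\frac1{n-1}\sum_{i=2}^n\tilde\rho_i$. By \eqref{plain} and Lemma~\ref{onestep}, each term has standard deviation at most $Ce^{4N}\beta$. Terms whose indices differ by more than one are independent. Since $\sqrt n\ge e^{5N}$, we obtain
\[
\E|\hat\rho_n-\rho|\le C\beta\sqrt{d/N}+C\beta e^{4N}/\sqrt n\le C\beta\sqrt{d/k}.
\]
For part 2, average the plain estimates if $K\le d$, and otherwise average the corrected estimates with $N=\lfloor K/2\rfloor$. The terms are uniformly bounded and have bias at most $C\Delta(K)$. Apply Hoeffding's inequality to the even and odd terms separately, and then the Borel--Cantelli lemma.
\end{proof}

\section{Lower Bounds For Estimating $\rho$}

We let the minimizer alternate between the origin and a random point on a sphere, and we hide the radius of the sphere.

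\subsection{Separated Distributions With Equal Moments}

The first lemma combines the Gilbert--Varshamov argument with interlaced roots of unity.

\begin{lem}\label{design}
For integers $1\le s\le k$, there are finitely supported distributions $\pi_0,\pi_1$ on the unit sphere of $\R^{2s}$ such that
\begin{enumerate}
\item every coordinate of every support point has magnitude at most $s^{-1/2}$,
\item $\pi_0$ and $\pi_1$ agree on all polynomials of degree at most $k$,
\item the two supports are at distance at least $\delta\triangleq s/(50k)$.
\end{enumerate}
\end{lem}
\begin{proof}
Set $t=\lfloor s/20\rfloor$, $r=\lfloor s/2\rfloor$, and $V=\sum_{j\le t}\binom sj$. We have $V=1$ for $s<20$ and $V\le2^{0.3s}$ in general, so $V-1<2^r$ and $2^rV<2^s$.

A fixed nonzero binary vector lies in the kernel of a random binary $r\times s$ matrix with probability $2^{-r}$. Hence for some such matrix every $t$ columns are linearly independent. Let $\mathcal C_0$ be its row space. Since $2^rV<2^s$, some coset $\mathcal C_1$ is at Hamming distance more than $t$ from $\mathcal C_0$. A uniform element of either set is uniform on any $t$ coordinates.

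Set $q=\lceil20k/s\rceil\le21k/s$. For $b\in\{0,1\}$, draw $w$ uniformly from $\mathcal C_b$ and, independently, $j_1,\ldots,j_s$ uniformly from $\{0,\ldots,q-1\}$. Let $\pi_b$ be the law of
\[
v=s^{-1/2}(\cos\theta_l,\sin\theta_l)_{l=1}^s,\qquad\theta_l=\pi(2j_l+w_l)/q .
\]
Property 1 is clear. A polynomial of degree at most $k$ in $v$ is a combination of functions $e^{i\ip\omega\theta}$ with $\omega\in\mathbb Z^s$ and $\|\omega\|_1\le k<q(t+1)$. Such a function has mean zero unless $q$ divides every $\omega_l$. In that case $\omega$ has at most $t$ nonzero entries, so the mean does not depend on $b$. This proves property 2.

Points from different supports have at least $t+1>s/20$ angles that differ by an odd multiple of $\pi/q$. Their distance is therefore at least $2\sin(\pi/(2q))/\sqrt{20}\ge2/(q\sqrt{20})\ge\delta$.
\end{proof}

\subsection{Constructing the Loss}

Let $V_b$ be the support of $\pi_b$, and set $\gamma_0=1/4+\delta/5$ and $\gamma_1=1/4$. We need a function whose inverse gradient carries $V_0$ and $V_1$ exactly into two different spheres. The construction is an instance of smooth convex interpolation \cite{THG}.

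\begin{lem}\label{interp}
Regard $V_0$ and $V_1$ as subsets of $\R^d$ with $d\ge2s$. There is a $1$-strongly convex function $\varphi$ with $2$-Lipschitz gradient such that $\nabla\varphi(0)=0$ and $\nabla\varphi((1-\gamma_b)v)=v$ for all $v\in V_b$ and $b\in\{0,1\}$.
\end{lem}
\begin{proof}
For $v\in V_b$ set $h_v(y)=\gamma_b\ip vy-\gamma_b+\gamma_b^2+1/8$, and let $h=\max\{0,\max_vh_v\}$. Since $1/4\le\gamma_b\le0.254$, we have $h_v(0)<0$, so $0\in\partial h(0)$.

At $y=(1-2\gamma_b)v$ we have $h_v(y)=1/8-\gamma_b^2>0$. For $v'\in V_{b'}$,
\[
h_{v'}(y)-h_v(y)=(\gamma_b-\gamma_{b'})^2-\tfrac12\gamma_{b'}(1-2\gamma_b)\|v-v'\|^2 .
\]
This is nonpositive if $b=b'$, and at most $0.04\delta^2-0.06\delta^2$ otherwise. Thus $\gamma_bv\in\partial h(y)$.

The Moreau envelope $\tilde h(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\tilde h(y+g)=g$ whenever $g\in\partial h(y)$. Take $\varphi(x)=\frac12\|x\|^2+\tilde h(x)$.
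\end{proof}

\subsection{Confounded Drifts}

We call two drifts $\rho_0\ne\rho_1$ \emph{confounded} if there are two distributions over infinite admissible sequences, one with drift $\rho_0$ and one with drift $\rho_1$, under which the samples have the same joint law. In that case no estimate of $\rho$ is consistent. Moreover, by Fubini's theorem, an event that has probability one for every admissible sequence with drift $\rho_1$ also has probability one for some admissible sequence with drift $\rho_0$.

\begin{thm}\label{lower}
For $d\ge2$ and $K\ge1$, the following hold.
\begin{enumerate}
\item For all $n\ge2$, we have $\mathcal R(n,K,d)\ge\Delta(\min\{K,\log n\})/C$.
\item For some loss satisfying A.1, there are confounded drifts with $\rho_1-\rho_0\ge\Delta(K)/6000$.
\end{enumerate}
In both parts the loss can be taken $m$-strongly convex with $2m$-Lipschitz gradients.
\end{thm}
\begin{proof}
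It suffices to treat $m=1$ and $G=3$. The general case follows by passing to the loss $m\kappa^2\ell(x/\kappa,z)$ on $\kappa\xSp$ with $\kappa=G/(3m)$.

Fix an integer $1\le k\le K$, and apply Lemmas~\ref{design} and~\ref{interp} with $s=\min\{\lfloor d/2\rfloor,k\}$. Set $a=\frac12\sqrt{k/K}$ and $r=a/(2\sqrt s)$. Let $\xSp$ be the unit ball, let $z$ range over $\{\pm e_1,\ldots,\pm e_{2s}\}$, and define
\[
\ell(x,z)=r^2\varphi(x/r)-\ip zx,\qquad p^v(z)=\frac{1+a\sqrt s\ip vz}{4s}.
\]
Then $\|\nabla\ell\|\le3$, and $p^v$ is a distribution with mean $rv$. The minimizer under the uniform distribution $p^0$ is $0$, and the minimizer under $p^v$ with $v\in V_b$ is $r(1-\gamma_b)v$.

Under hypothesis $b$, use $p^0$ at odd times, and use $p^v$ with a fresh $v\sim\pi_b$ at even times. Every realization satisfies \eqref{const} with $\rho_b=r(1-\gamma_b)$. Since $s\ge\min\{d/3,k\}$,
\[
\rho_1-\rho_0=\frac{r\delta}5=\frac1{1000}\sqrt{\frac s{kK}}\ge\frac{\Delta(k)}{6000}.
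\]

The samples of an even task have density
\[
L_b=\sum_{I\subset\{1,\ldots,K\}}\E_{v\sim\pi_b}\prod_{l\in I}a\sqrt s\ip v{z_l}
\]
with respect to $(p^0)^{\otimes K}$. The terms with $|I|\le k$ do not depend on $b$. Taking $k=K$ proves part 2.

For general $k$, terms with different $I$ are orthogonal in $L^2((p^0)^{\otimes K})$. By Jensen's inequality, each has squared norm at most $(a^2/2)^{|I|}$. Therefore
\[
\|L_0-L_1\|_2^2\le4\sum_{j>k}\binom Kj\left(\frac k{8K}\right)^j\le4\sum_{j>k}(e/8)^j\le4e^{-k}.
\]
After $n$ tasks, the total variation distance between the hypotheses is thus at most $\frac n2e^{-k/2}$, and it is zero if $k=K$. With $k=\min\{K,\lceil2\log n\rceil\}$ it is at most $1/2$. Every estimate then has mean error at least $(\rho_1-\rho_0)/4$ under one of the hypotheses. Since $k\le4\min\{K,\log n\}$, part 1 follows.
\end{proof}

\section{Estimating $\rho$ For the Penalized Quadratic Loss}

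We now turn to the regression loss
\[
\ell(x,z)=\tfrac12(y-w^\top x)^2+\tfrac12\lambda\|x\|^2,\qquad z=(w,y),\quad\|w\|\le1,\quad|y|\le1,
\]
with $\lambda>0$ and $\xSp$ the ball of radius $1/\lambda$. No linear model is assumed, and the law of $w$ may change freely. The minimizer is $x_i^*=H_i^{-1}b_i$, where $H_i=\lambda I+\E_{p_i}[ww^\top]$ and $b_i=\E_{p_i}[yw]$. We clear the denominators in \eqref{const} using determinants, a device familiar from unbiased least squares \cite{DWH}.

\begin{thm}\label{ridge}
For the penalized quadratic loss and any $d\ge1$, the following hold.
\begin{enumerate}
\item If $K\ge2d$, there are estimates with $|\hat\rho_n^2-\rho^2|=O(\sqrt{\log n/n})$ almost surely on every admissible sequence. The implied constant depends on $d$ and $\lambda$.
\item If $K<2d$, there are confounded drifts.
\end{enumerate}
\end{thm}
\begin{proof}
Set $D_i=\det H_i\ge\lambda^d$ and $c_i=D_ix_i^*$. By Cramer's rule, $D_i$ and the entries of $c_i$ are multilinear in the $d$ rows of the matrix $(H_i\mid b_i)$. Replace row $j$ by row $j$ of $(\lambda I+ww^\top\mid yw)$ evaluated at the $j$th sample. This gives bounded unbiased estimates $(\hat D_i,\hat c_i)$ from $d$ samples. Another $d$ samples give an independent copy $(\hat D_i',\hat c_i')$. Define
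\[
U_i=\ip{\hat D_{i-1}\hat c_i-\hat D_i\hat c_{i-1}}{\hat D_{i-1}'\hat c_i'-\hat D_i'\hat c_{i-1}'},\qquad W_i=\hat D_{i-1}\hat D_i\hat D_{i-1}'\hat D_i' .
\]
Then $\E W_i=(D_{i-1}D_i)^2\ge\lambda^{4d}$, and $\E U_i=\rho^2\,\E W_i$ by \eqref{const}. Apply Hoeffding's inequality to even and odd $i$ separately, and then the Borel--Cantelli lemma. Almost surely, $\sum_{i=2}^n(U_i-\rho^2W_i)=O(\sqrt{n\log n})$ and eventually $\sum_{i=2}^nW_i\ge n\lambda^{4d}/2$. Part 1 follows with $\hat\rho_n^2=(\sum U_i/\sum W_i)_+$, taken to be zero if the denominator vanishes.

For part 2, set $\alpha_j=j/(d+1)$. For $t\in[0,1]$, define $p^t$ as follows. Choose $j$ uniformly from $\{1,\ldots,d\}$, and output $(e_j,y_j)$ with probability $t$ and $(\sqrt{\alpha_j}e_j,y_j')$ otherwise. The minimizer has coordinates
\[
x_j^*(t)=\frac{ty_j+(1-t)\sqrt{\alpha_j}\,y_j'}{(1-\alpha_j)(t+\tau_j)},\qquad\tau_j=\frac{\lambda d+\alpha_j}{1-\alpha_j},
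\]
and the $\tau_j$ are positive and distinct. Let $P$ be a monic polynomial of degree $2d$ with $2d$ distinct roots in $(0,1)$. Expand
\[
Q(t)\triangleq\frac{P(t)}{\prod_j(t+\tau_j)^2}=1+\sum_{j=1}^d\left(\frac{A_j}{(t+\tau_j)^2}+\frac{B_j}{t+\tau_j}\right).
\]
Each $A_j$ is positive, because $P(-\tau_j)>0$. For small $\epsilon>0$, we can choose $y_j,y_j'\in[-1,1]$ so that
\[
x_j^*(t)=\epsilon\left(\frac{\sqrt{A_j}}{t+\tau_j}+\frac{B_j}{2\sqrt{A_j}}\right).
\]
Then $\|x^*(t)\|^2-\epsilon^2Q(t)$ does not depend on $t$.

Since $Q$ changes sign $2d$ times, for small $\eta>0$ there are points $t_0<\cdots<t_{2d}$ in $(0,1)$ with $Q(t_l)=(-1)^l\eta$. The divided difference weights $1/\prod_{l'\ne l}(t_l-t_{l'})$ have sign $(-1)^l$ and annihilate all polynomials of degree less than $2d$. Their normalized positive and negative parts are two distributions for $t$ with the same first $2d-1$ moments. On each support $\|x^*(t)\|$ is constant, and the two constants differ.

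As $(p^t)^{\otimes K}$ is a polynomial in $t$ of degree at most $K<2d$, the two mixtures coincide. Use a fresh draw of $t$ at each even time, and a fixed distribution with $y=0$ at each odd time.
\end{proof}

\section{Effect on the Choice of $K_n$}

For a given excess risk target, let $K^*(\rho)$ be the number of samples prescribed in \cite{WV} when $\rho$ is known. It is non-decreasing in $\rho$. The guarantee in \cite{WV} for unknown $\rho$ rests on the condition that almost surely $K_n\ge K^*(\rho)$ for all large $n$.

Suppose that a rule with $K_n\le K$ meets this condition on every admissible sequence for the loss in part 2 of Theorem~\ref{lower}. Then on some admissible sequence it eventually takes at least $K^*(\rho+\Delta(K)/6000)$ samples at every step, almost surely. In the same way, any eventual upper bound on $\rho$ must exceed $\rho$ by $\Delta(K)/6000$ on some sequence. By part 2 of Theorem~\ref{upper}, an overshoot of this order is attainable with $K$ samples per task.

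For the penalized quadratic loss, the overshoot can be removed. Compute the estimate of Theorem~\ref{ridge} from the first $2d$ samples of each task, and set
\[
K_{n+1}=\max\left\{2d,\ K^*\!\left(\sqrt{\hat\rho_n^2+n^{-1/3}}\right)\right\}.
\]
Almost surely, the argument of $K^*$ converges to $\rho$ and is eventually at least $\rho$. Hence $K_n=\max\{2d,K^*(\rho)\}$ for all large $n$, unless $\rho$ is one of the countably many jump points of $K^*$.

\section{Conclusion}

We determined how accurately a constant drift can be learned from a bounded number of samples per task. For $d\ge2$, the worst case error has the same order for well conditioned losses as for all Lipschitz convex losses, and it does not vanish as tasks accumulate. For the penalized quadratic loss it vanishes exactly when $K\ge2d$. The general upper bound is information theoretic: its constants are large, and we have not given an efficient way to compute the corrected estimate. We do not claim the general lower bound for $d=1$.

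\appendix

\section{Signed Estimates of a Mean}\label{appMean}

We treat bounded scalars, then unbounded scalars, and then vectors. The kernels are given by explicit formulas, so they are measurable in any parameter on which the given function depends measurably.

\begin{lem}\label{bounded}
If $0\le h\le R$ and $a=\E h(\xi)$, then for every $N\ge1$ there is a variable $Y$ of degree $N$ with $\E|Y-a|\le C(\sqrt{aR}/N+R/N^2)$.
\end{lem}
\begin{proof}
Take $R=1$ and write $a=(1-\cos\theta)/2$. Let $\Theta$ have the Fej\'er--Korovkin density on the circle, which is proportional to $\big|\sum_{l=0}^N\sin\frac{(l+1)\pi}{N+2}e^{ilt}\big|^2$. This density is an even trigonometric polynomial of degree $N$, and $\E\cos\Theta=\cos\frac\pi{N+2}$. Set $Y=(1-\cos(\theta+\Theta))/2$. Then
\[
|Y-a|\le\tfrac12(1-\cos\Theta)+\sqrt a\,|\sin\Theta|,\qquad\E\sin^2\Theta\le2\E(1-\cos\Theta)\le\pi^2/N^2,
\]
which gives the error bound.

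By symmetry, $Y$ has the law of $(1-\cos\phi)/2$ when $\phi$ has the density
\[
\frac1{2\pi}\Big(1+2\sum_{j=1}^N\E[\cos j\Theta]\cos j\theta\cos j\phi\Big).
\]
Factoring the Chebyshev polynomial gives $\cos j\theta=\pm\frac124^j\prod_{l=1}^j(a-a_{jl})$ with roots $a_{jl}\in[0,1]$. Replace $a$ by $h(\xi_l)$ in the $l$th factor. The result is an unbiased signed density with total variation at most $1+\sum_{j=1}^N4^j\le5^N$.
\end{proof}

\begin{lem}\label{scalar}
For any real function $h$ and $N\ge1$, there is a variable $Y$ of degree at most $CN$ with $\E|Y-\E h|\le C(1+\E h^4)/N$.
\end{lem}
\begin{proof}
Treating positive and negative parts separately, we may assume $h\ge0$. Set $M=1+\E h^4$ and $J=\lfloor\log_4N\rfloor$. Let $h_0=h\mathbf 1\{h\le1\}$ and $h_j=h\mathbf 1\{2^{j-1}<h\le2^j\}$ for $j\ge1$, so that $\E h_j\le8^{1-j}M$. For $0\le j\le J$, apply Lemma~\ref{bounded} to $h_j$ with degree $\lceil N2^{-j/2}\rceil\le2N2^{-j/2}$, and add the results. The omitted part of $h$ has mean at most $8^{-J}M$, so the error is at most
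\[
8^{-J}M+C\sum_{j=0}^J\left(\frac{\sqrt M\,2^{-j/2}}N+\frac{4^j}{N^2}\right)\le\frac{CM}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{mean}]
Take $\sigma=1$. It suffices to attain the stated error with degree $CN$ when $N$ is a power of two. Indeed, we can then reduce $N$ by a constant factor, and use the single draw $g(\xi_1)$ when $N$ is too small for this.

\emph{Step 1: constant confidence.} Use one draw to obtain $y_0=g(\xi)$. For $u\in\R^d$, let $Y_u$ be given by Lemma~\ref{scalar} for $h=\ip u{g-y_0}$. These variables have a common degree $N'\le CN$. Set $\tau=c_0N$ for a small constant $c_0$, and set $P(u)=\E e^{i\tau Y_u}$. Then $|P|\le1$, and $P(u)=\E s_\xi(u)$ for a statistic $s_\xi(u)$ of $N'$ draws with $|s_\xi(u)|\le5^{N'}$.

Let $\psi$ be the square root of the standard Gaussian density on $\R^d$, and let $\mathcal F$ be the unitary Fourier transform. The density $|\mathcal F(\psi P)|^2$ has mass at most one. Let $W$ have this density, with any missing mass placed at $0$. For independent groups of draws $\xi$ and $\xi'$,
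\[
|\mathcal F(\psi P)|^2=\E\operatorname{Re}\left[\mathcal F(\psi s_\xi)\overline{\mathcal F(\psi s_{\xi'})}\right].
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem, the bracket has $L^1$ norm at most $5^{2N'}$. Including the atom, we obtain a kernel of total variation at most $1+2\cdot5^{2N'}$. Hence $W$ has degree $2N'+1$.

With probability at least $15/16$ we have $\|y_0-\mu\|\le2$. For such $y_0$, and with $u$ standard Gaussian, $\E\ip u{g-y_0}^4=3\E\|g-y_0\|^4\le243$. Let $P_0(u)=e^{i\tau\ip u{\mu-y_0}}$. Then
\[
\|\psi(P-P_0)\|_2^2\le2\,\E_u|P(u)-P_0(u)|\le2\tau\,\E_u\E|Y_u-\ip u{\mu-y_0}|\le Cc_0 .
\]
Choose $c_0$ so that this is at most $0.04^2$. The function $|\mathcal F(\psi P_0)|^2$ is the density of $\mathcal N(\tau(\mu-y_0),I/4)$, which has mass at least $0.99$ within $5\sqrt d$ of its mean. By the triangle inequality in $L^2$, the vector $W$ lies in this ball with probability at least $(\sqrt{0.99}-0.04)^2>0.9$. Thus $y_0+W/\tau$ has degree at most $CN$, and it lies within $C_1\sqrt d/N$ of $\mu$ with probability at least $3/4$, where $C_1=5/c_0$.

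\emph{Step 2: high confidence.} Take $l$ independent copies. Select the first one that has more than half of the copies within distance $2C_1\sqrt d/N$, or the first copy if there is none. By Hoeffding's inequality, the error is at most $3C_1\sqrt d/N$ with probability at least $1-e^{-l/8}$.

\emph{Step 3: mean square error.} Write $N=2^I$. For $0\le i\le I$, let $Z_i$ be the output of Step 2 with $N2^{-i}$ in place of $N$ and $l=24(i+1)$. The total degree is at most $CN$. With $r_i=3C_1\sqrt d\,2^i/N$, the event $E_i=\{\|Z_i-\mu\|>r_i\}$ has probability at most $16^{-(i+1)}$.

Let $V_{I+1}=g(\xi)$ for one more draw, and set $r_{I+1}=N$. For $i=I,\ldots,0$, let $V_i$ be the projection of $Z_i$ onto the ball with center $V_{i+1}$ and radius $r_{i+1}$. Set $e_i=(\|V_i-\mu\|-r_i)_+$. Comparing $V_i$ with the projection of $\mu$ gives
\[
\|V_i-\mu\|\le\min\{\|Z_i-\mu\|,2r_{i+1}\}+e_{i+1},\qquad\text{so}\qquad e_i\le e_{i+1}+2r_{i+1}\mathbf 1_{E_i}.
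\]
Also, $e_{I+1}\le\|V_{I+1}-\mu\|^2/(4N)$. By Minkowski's inequality,
\[
\left(\E\|V_0-\mu\|^2\right)^{1/2}\le r_0+\frac1{4N}+\sum_{i=0}^I2r_{i+1}4^{-(i+1)}\le\frac{C\sqrt d}N .
\]
Take $Y=V_0$.
\end{proof}

\section{The Regret Bound}\label{appOnline}

For positive operators $M$ and $M'$ of finite rank and unit trace, let $\mathsf S(M)=-\tr M\log M$ and $\mathsf D(M'\|M)=\tr M'(\log M'-\log M)\ge0$. We use three standard facts \cite{OP}.
\begin{description}
\item[E.1] $\mathsf S(M)$ is at most the Shannon entropy of the diagonal of $M$ in any orthonormal basis.
\item[E.2] If $M=\E M_g$ is a finite mixture, then $\mathsf S(M)-\E\,\mathsf S(M_g)=\E\,\mathsf D(M_g\|M)$.
\item[E.3] If $A$ is self-adjoint with finite spectrum, then $\mathsf D(M'\|M)\ge\tr(M'A)-\log\tr(Me^A)$.
\end{description}
The last fact combines the monotonicity of $\mathsf D$ under the spectral measurement of $A$ with the variational formula for classical relative entropy.

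We work in $L^2$ of the standard Gaussian measure on $\R^d$, with orthonormal Hermite basis $\{h_\alpha\}$. For $a\in\R^d$, define the unit vector
\[
\phi_a(w)=e^{\ip aw-\|a\|^2}=e^{-\|a\|^2/2}\sum_\alpha\frac{a^\alpha}{\sqrt{\alpha!}}h_\alpha(w).
\]
For a finitely supported distribution $\mu$ on $\R^d$, set
\[
M_{\mu,s}=\int\phi_{u/s}\,\phi_{u/s}^*\,d\mu(u),\qquad\Psi(\mu)=\int_0^\infty\mathsf S(M_{\mu,s})\,ds\ \ge0 .
\]
This is a Gaussian kernel entropy, in the sense of \cite{Bach}, integrated over all bandwidths. Since $\ip{\phi_a}{\phi_{a'}}=e^{-\|a-a'\|^2/2}$, translating $\mu$ changes neither the nonzero eigenvalues of $M_{\mu,s}$ nor $\Psi(\mu)$.

\begin{lem}\label{potsize}
If $\int\|u-\bar x\|^2d\mu(u)=r^2$, then $\Psi(\mu)\le2\pi\sqrt d\,r$.
\end{lem}
\begin{proof}
Translate so that $\bar x=0$. The diagonal of $M_{\mu,s}$ in the Hermite basis is a mixture of product Poisson laws whose $d$ coordinate means sum to $r^2/s^2$. A nonnegative integer variable with mean $v$ has entropy at most $\chi(v)=\log(1+v)+v\log(1+1/v)$, and $\chi$ is concave. By E.1 and subadditivity of entropy,
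\[
\Psi(\mu)\le\int_0^\infty d\,\chi\!\left(\frac{r^2}{ds^2}\right)ds=\sqrt d\,r\int_0^\infty\chi(t^{-2})\,dt=2\pi\sqrt d\,r.\qedhere
\]
\end{proof}

\begin{lem}\label{potdrop}
Let $(u,g)$ be a finitely supported random pair with $\|g\|\le H$. Let $\mu$ be the law of $u$, let $x$ be its mean, and let $\mu_g$ be the law of $u$ given $g$. Then
\[
\E\left[\ip g{x-u}-\tfrac1{32}\ip g{u-x}_+\right]\le200H\big(\Psi(\mu)-\E\Psi(\mu_g)\big).
\]
\end{lem}
\begin{proof}
Translate so that $x=0$. Fix a value $g\ne0$, and set $v=-g/\|g\|$ and $\zeta=\ip vu$. Write the Hilbert space as a tensor product whose first factor corresponds to the coordinate along $v$. Let $B$ act on this factor by exchanging the Hermite polynomials of degrees one and two and annihilating the others. Its spectrum is $\{-1,0,1\}$. With $y=\zeta/s$,
\[
\ip{\phi_{u/s}}{B\phi_{u/s}}=\sqrt2\,y^3e^{-y^2},\qquad\ip{\phi_{u/s}}{B^2\phi_{u/s}}=\left(y^2+\tfrac12y^4\right)e^{-y^2}.
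\]
The integrals of these two quantities over $s\in(0,\infty)$ are $\zeta/\sqrt2$ and $\frac{5\sqrt\pi}8|\zeta|\le\sqrt2|\zeta|$, respectively.

Set $\eta=1/130$ and $A=\eta B-\eta^2B^2$. Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$, we have $e^A\preceq I+\eta B$. Hence E.3 gives
\[
\mathsf D(M_{\mu_g,s}\|M_{\mu,s})\ge\eta\tr(M_{\mu_g,s}B)-\eta^2\tr(M_{\mu_g,s}B^2)-\eta\tr(M_{\mu,s}B).
\]
Integrate over $s$. The last term contributes nothing, because $\int\zeta\,d\mu=0$. Therefore
\[
\int_0^\infty\mathsf D(M_{\mu_g,s}\|M_{\mu,s})\,ds\ge\frac\eta{\sqrt2}\int(\zeta-2\eta|\zeta|)\,d\mu_g=\frac{\eta(1-2\eta)}{\sqrt2}\int\left(\zeta-\tfrac1{32}(-\zeta)_+\right)d\mu_g .
\]
The prefactor exceeds $1/200$, the left side is nonnegative, and $\ip g{x-u}=\|g\|\zeta$. So, conditionally on $g$, the bracket in the statement has mean at most $200H$ times the left side. This also holds for $g=0$. Average over $g$ and apply E.2.
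\end{proof}

\begin{proof}[Proof of Lemma~\ref{online}]
Fix finite $\epsilon$-nets of $\xSp$ and of the ball of radius $H$, and consider the following finite game on these nets. An adversary secretly picks $u$. In round $t$ the learner picks $x(t)$, and then the adversary picks and reveals $g_t$. The learner pays
\[
\sum_{t=1}^T\left[\ip{g_t+c}{x(t)-u}-\tfrac1{32}\ip{g_t}{u-x(t)}_+\right]-\lambda\|u-\bar x\|^2 .
\]
This payment is Lipschitz in all the moves, so rounding them changes it by $O(\epsilon)$, with a constant depending on the fixed parameters.

Fix a mixed strategy of the adversary, and let $\mu_t$ be the conditional law of $u$ given $g_1,\ldots,g_{t-1}$. Let the learner play the net point nearest to the mean of $\mu_t$, which lies in $\xSp$. Up to $O(\epsilon)$, the terms involving $c$ have mean zero. Lemma~\ref{potdrop}, applied conditionally in each round, bounds the other terms by a telescoping sum. With $r^2=\E\|u-\bar x\|^2$, Lemma~\ref{potsize} shows that the expected payment is at most
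\[
200H\Psi(\mu_1)-\lambda r^2+O(\epsilon)\le400\pi H\sqrt d\,r-\lambda r^2+O(\epsilon)\le\frac{(200\pi)^2H^2d}\lambda+O(\epsilon).
\]
By von Neumann's minimax theorem, one mixed strategy of the learner achieves this bound against every pure strategy of the adversary.

The rule plays this strategy against the rounded vectors $g_t$. Once the outside randomness is fixed, the rounded $u$ and $g_t$ form a pure strategy of the adversary. Choosing $\epsilon$ so that the total rounding error is at most $H^2d/\lambda$ proves the bound. Rounding $\bar x$ and $c$ to a countable set in the same way makes the rule measurable in these parameters, as Lemma~\ref{compose} requires.
\end{proof}

\end{document}
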